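# The Best Ordering for the Conditional Kernel Stein Discrepancy on Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel Stein discrepancy on a finite set can be built from any cyclic ordering of that set. In this work, we ask how much this choice matters for the conditional kernel Stein discrepancy on rankings of $m$ items, and which ordering is best. For a Mallows model whose center is the covariate, we determine the sample complexity up to a constant factor in the exponent. At fixed dispersion and accuracy, the best ordering needs $\exp\Theta(m^{3/2})$ observations even with the best kernels. This far exceeds the $(m!)^2$ points of the sample space. The Steinhaus–Johnson–Trotter ordering needs $\exp\Theta(m^2)$ observations, the worst possible. Moreover, every ordering needs $\exp\Omega(m^2)$ observations against some alternative that binomial tests detect with $O(m^2\log m)$. The loss comes from sharing a single ordering among all covariates: a covariate-dependent ordering, or a suitable pair of fixed orderings, achieves $\exp\Theta(m\log m)$, which no test can improve.

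## 1 INTRODUCTION

Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016) test the goodness-of-fit (GoF) of a model without using its normalizing constant. On a finite set, Yang et al. (2018) arrange the elements in a cycle and compare the model's mass at each observation with its mass at the next element. Jitkrittum et al. (2020) treat conditional models on Euclidean spaces. The conditional kernel Stein discrepancy (CKSD) of Matteucci and Kalinke (2026) extends their approach to general domains. For rankings, these authors place the whole symmetric group on one cycle, the Steinhaus–Johnson–Trotter (SJT) ordering, and use it at every covariate. Their characterization theorem holds for any ordering, so it does not indicate which one to take.

The choice of neighbors is known to matter in practice. Hodgkinson et al. (2020) construct Stein operators from general neighborhood graphs, and Baum et al. (2023) find empirically that larger neighborhoods increase power. Srinivasan et al. (2026) analyze the kernel choice on binary spaces and describe neighborhood selection as a key challenge. On the theoretical side, score-based methods miss reweightings of well-separated modes (Wenliang and Kanagawa, 2020), and their efficiency is tied to the isoperimetry of the target (Koehler et al., 2023). We borrow the idea of reweighting across a bottleneck from these two works. Our target, however, is unimodal, and the bottlenecks are created by the ordering. We know of no earlier sample complexity bound that is optimized over orderings.

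In this work, we solve that optimization problem. Our contributions are the following.

- Theorem 4 gives matching bounds for the best ordering, jointly in the number of items, the dispersion, and the accuracy.
- Theorem 7 shows that every ordering misses a change in a single pairwise comparison, which elementary tests detect with polynomially many observations.
- Propositions 8 and 9 show that SJT has the worst possible exponent, and that two simple changes of design restore the optimal one.

**Outline** Section 2 fixes notation and recalls the statistic. Section 3 states the problem and the main results, and Section 4 treats particular orderings. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 Notation

**General** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbols $c$ and $m_0$ denote positive absolute constants. Total variation distance is $\operatorname{TV}$.

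**Rankings** A ranking $y\in S_m$ is identified with the vector in $\mathbb R^m$ whose entry $y_i$ is the rank of item $i$. For $j<m$, the ranking $t_jy$ arises from $y$ by exchanging the items of ranks $j$ and $j+1$. The Kendall distance $d(x,y)$ counts the pairs of items on which $x$ and $y$ disagree. It is the graph distance generated by the $t_j$. For $f:S_m\to\mathbb R$, put $\partial_jf(x)=f(t_jx)-f(x)$. Let $I_j(x,y)\in\{0,1\}$ indicate that $y$ reverses the two items to which $x$ gives ranks $j$ and $j+1$.

**Orderings** An *ordering* is a cyclic permutation $\neg$ of the set $S_m$. A *step* is a pair $\{y,\neg y\}$, and an *arc* is a set of the form $\{y,\neg y,\dots,\neg^k y\}$.

**Probability** The covariate $X$ is uniform on $S_m$. A conditional model $p=(p_x)_{x\in S_m}$ is a family of positive probability mass functions on $S_m$. We write $P_x$ for the associated measures and $P$ for the joint law of $(X,Y)$, and likewise for other letters.

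### 2.2 Conditional Kernel Stein Discrepancy

Fix an ordering and a kernel $\ell$ on $S_m$ with reproducing kernel Hilbert space $\mathcal H_\ell$. The score and the Stein feature map of a model $p'$ are

$$
s_{p'}(x,y)=1-\frac{p'_x(\neg y)}{p'_x(y)},\qquad
\psi_{p'}(x,y)=\ell(\cdot,\neg^{-1}y)-\big(1-s_{p'}(x,y)\big)\,\ell(\cdot,y).
$$

Given an operator-valued kernel $K$ on the covariates, the CKSD is defined by

$$
D_{p'}^2(P)=\mathbb E\big\langle \psi_{p'}(X,Y),K(X,X')\psi_{p'}(X',Y')\big\rangle_{\mathcal H_\ell},
$$

where the two pairs are independent with law $P$. It is estimated by substituting the empirical measure $\hat P_n$. With $h_x=p_x/p'_x$, shifting the summation index gives

$$
\mathbb E_{Y\sim P_x}\psi_{p'}(x,Y)=\sum_y p'_x(\neg y)\big[h_x(\neg y)-h_x(y)\big]\,\ell(\cdot,y).\tag{1}
$$

By the *Mallows kernels* we mean $\ell(y,y')=e^{-\nu d(y,y')}$ (Jiao and Vert, 2015) and $K(x,x')=\ell(x,x')\,\mathrm{Id}$. We use the bandwidth $\nu=\binom m2^{-1}$ of Matteucci and Kalinke (2026).

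## 3 THE COST OF AN ORDERING

### 3.1 Problem Statement

In label ranking, a standard model treats the observed ranking as a noisy copy of a ranking determined by the instance (Cheng et al., 2009). We take this central ranking as the covariate.

**Assumption 1.** Let $m\ge4$, $0<\beta\le1$, and $1/m!\le\varepsilon\le1/20$. The Mallows model is $q_x(y)=e^{-\beta d(x,y)}/Z(\beta)$. The class $\mathcal M$ consists of all conditional models $p$ with $q_x/2\le p_x\le3q_x/2$ for every $x$.

**Definition 2 (Sample complexity).** A *score test* of a model $p'$ is a possibly randomized decision rule whose only input is $(X_i,Y_i,s_{p'}(X_i,Y_i))_{i=1}^n$, where the pairs $(X_i,Y_i)$ are i.i.d. from $P$. Let $n(\neg)$ be the least $n$ for which a single such rule, for all $p,p'\in\mathcal M$,

- rejects with probability at most $0.05$ if $p=p'$, and
- rejects with probability at least $0.95$ if $\operatorname{TV}(P,P')\ge\varepsilon$.

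**Remark 3.**

(a) **Tests covered.** The rule may depend on $\neg$, $m$, $\beta$, and $\varepsilon$. The wild bootstrap CKSD test is a score test for any kernels, including kernels learned from its input. So are its aggregated and Nyström versions. Tests that also simulate from the model are not covered.

(b) **Benchmark.** Even with full knowledge of the model, a test needs at least $\sqrt{m!}\ge m^{m/4}$ observations; see (A.3).

### 3.2 Main Result

Define

$$
\Phi=\min\{m^{3/2}/\varepsilon,\ \beta m^2\}.
$$

The following result is proved in Appendices A.3 and A.4.

**Theorem 4 (Best ordering).** *Under Assumption 1,*

$$
\min_{\neg}\ \log n(\neg)\ \asymp\ m\log m+\Phi .
$$

*The upper bound is attained by comparing $D_{p'}(\hat P_n)$, computed with the Mallows kernels, to an explicit threshold.*

**Remark 5.**

(a) **Origin of the exponent.** Cut the cycle wherever it reaches distance $R$ from the covariate. Reweighting the resulting arcs changes the score only at the cuts, which are seen with probability at most $2^me^{-\beta R/2}$ under $Q$. A good ordering must therefore keep most of the mass of $Q_x$ on one such arc, for most $x$ at once. We show that this becomes possible at $R\asymp m^{3/2}/(\beta\varepsilon)$ and no earlier, provided this radius is at most of order $m^2$.

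(b) **Techniques.** The upper bound uses the Euclidean ball carving of Charikar et al. (1998). Filtser (2022) uses such partitions to construct locality-sensitive orderings, and the same gain of round cells over boxes underlies the spherical cubes of Kindler et al. (2008). The lower bound rests on an isoperimetric inequality for unions of $m/8$ Kendall balls. We derive it from a convex potential and a reverse Poincaré inequality, using the latter in the spirit of Ledoux (1994).

(c) **Scope.** The constants are not optimized. The theorem concerns growth in $m$ and does not conflict with the experiments of Matteucci and Kalinke (2026), where $m=6$ and the center is fixed. The lower bound holds for all orderings, but the ordering we construct is not restricted to adjacent transpositions.

### 3.3 Additional Guarantees

**Population Statistic** The construction behind Theorem 4 also makes the discrepancy itself small, a statement that does not involve calibration. The proof is in Appendix A.5.

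**Corollary 6.** *Let Assumption 1 hold with $m\ge m_0$ and $\beta\ge(\log m)/m$. For every ordering, there is $p\in\mathcal M$ with $\operatorname{TV}(P,Q)\ge\varepsilon$ such that $D_q(P)\le e^{-c\Phi}$ for all kernels satisfying $\max_y\ell(y,y)\le1$ and $\max_x\|K(x,x)\|_{\mathrm{op}}\le1$.*

**Easy Alternatives** By Remark 3(b), testing in total variation is expensive for every method. The next result, proved in Appendix A.6, shows that an ordering also misses alternatives that are easy to detect. Under $Q$, each $I_j(X,Y)$ is Bernoulli with mean $1/(1+e^\beta)$.

**Theorem 7 (A missed pairwise comparison).** *Let $m\ge m_0$ and $(\log m)/m\le\beta\le1$. For every ordering, there are $j<m$ and $p\in\mathcal M$ such that*

$$
P(I_j=1)\ \ge\ \frac1{1+e^\beta}+\frac1m
\qquad\text{and}\qquad
P(s_p\ne s_q)\ \le\ e^{-c\beta m^2}.
$$

On $n$ observations from $P$, a score test thus rejects the wrong model $q$ and the correct model $p$ with probabilities that differ by at most $ne^{-c\beta m^2}$. In contrast, by Hoeffding's inequality, $m-1$ binomial tests with a Bonferroni correction reject $q$ with probability $0.95$ after $O(m^2\log m)$ observations.

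## 4 EXAMPLE ORDERINGS

### 4.1 Steinhaus–Johnson–Trotter

The SJT list for two letters is $12,21$. The list for $m$ letters replaces each word of the list for $m-1$ letters by $m$ words, sweeping the new letter through it alternately from right to left and from left to right. Matteucci and Kalinke (2026) read the words as rank vectors. One may also read them as lists of items from best to worst. Appendix A.7 treats both readings.

**Proposition 8 (SJT has the worst exponent).** *Under Assumption 1, for either reading,*

$$
\log n(\neg_{\mathrm{SJT}})\ \asymp\ \max_\neg\ \log n(\neg)\ \asymp\ m\log m+\beta m^2 .
$$

For rank vectors and large $m$, the missed alternative is very simple. The winner has a smaller label than the runner-up with probability at least $0.57$, whereas the model predicts $0.5$.

### 4.2 Covariate-Dependent and Paired Orderings

The CKSD framework allows a different ordering $\neg_x$ at each covariate. It also allows two orderings, in which case the test receives two scores per observation and the squared discrepancies are added. Definition 2 extends to both designs. The following is proved in Appendix A.8.

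**Proposition 9 (Two remedies).** *Under Assumption 1, the sample complexity satisfies $\log n\asymp m\log m$ for*

*(i) a suitable covariate-dependent ordering, and*

*(ii) a suitable pair of orderings that depend only on $m$.*

*In both cases, thresholding the CKSD with the Mallows kernels attains the bound.*

## A PROOFS

Appendices A.1 and A.2 prepare the tools, and the remaining subsections prove the results in the order stated. We write $\operatorname{Cov}_x$ for covariance under $Y\sim Q_x$, and $u_A(x)=Q_x(A)$ for $A\subseteq S_m$.

### A.1 Auxiliary Results

**Lemma 10 (Mallows estimates).** *Let $x\in S_m$, $Y\sim Q_x$, $R>0$, and $A\subseteq S_m$. Then*

*(a) $Q_x(d(x,Y)\ge R)\le\eta(R):=2^me^{-\beta R/2}$;*

*(b) $\mathbb E\|Y-x\|_2^2\le4m/\beta^2$;*

*(c) $\mathbb EI_j(x,Y)=1/(1+e^\beta)$ and $\partial_ju_A(x)=2\sinh(\beta)\operatorname{Cov}_x(1_A,I_j)$;*

*(d) $\sum_j(\partial_ju_A(x))^2\le4\beta^2u_A(x)(1-u_A(x))$.*

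*Proof.* Parts (a) and (b) follow from the standard inversion-table representation (Fligner and Verducci, 1986). Relabel the items so that $x_i=i$, and put

$$
\alpha_i=\#\{k>i:Y_k<Y_i\},\qquad \alpha_i'=\#\{k<i:Y_k>Y_i\}.
$$

Each of the vectors $\alpha,\alpha'$ identifies $S_m$ with a product of integer intervals of sizes $1,\dots,m$, and its entries sum to $d(x,Y)$. Within each vector, the entries are therefore independent truncated geometric variables. Hence

$$
\mathbb Ee^{\beta d(x,Y)/2}=\frac{Z(\beta/2)}{Z(\beta)}=\prod_{k=1}^m\frac{1+e^{-\beta/2}}{1+e^{-\beta k/2}}\le2^m,
$$

and Markov's inequality gives (a). Each entry exceeds $t\ge 0$ with probability at most $e^{-\beta t}$, so its second moment is at most $2/\beta^2$. Since $(Y_i-i)^2=(\alpha_i-\alpha_i')^2\le\alpha_i^2+\alpha_i'^2$, we obtain (b).

Next, let $\zeta_j=q_{t_jx}(Y)/q_x(Y)-1$. It has mean zero, and it equals $e^\beta-1$ if $I_j=1$ and $e^{-\beta}-1$ otherwise. Also $\partial_ju_A(x)=\operatorname{Cov}_x(1_A,\zeta_j)$. This gives (c), as well as

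$$
\mathbb E\zeta_j^2=(e^\beta-1)(1-e^{-\beta})\le2\beta^2 .
$$

If $|j-k|\ge2$, then $(1+\zeta_j)(1+\zeta_k)=q_{t_jt_kx}(Y)/q_x(Y)$ has mean one, so $\zeta_j$ and $\zeta_k$ are orthogonal. Bessel's inequality, applied separately to the even and the odd indices, gives (d). ∎

**Tilts** Given sets $U_x\subseteq S_m$, their *tilt* is the model

$$
p_x=q_x\cdot\Big(1+\tfrac12\big(1_{U_x}-Q_x(U_x)\big)\Big).
$$

It belongs to $\mathcal M$. We have $s_p(x,y)=s_q(x,y)$ unless $U_x$ contains exactly one of $y$ and $\neg y$. For any function $g(x,y)$, direct computation gives

$$
\operatorname{TV}(P,Q)=\tfrac12\mathbb E\big[Q_X(U_X)Q_X(U_X^c)\big],\qquad
\mathbb E_Pg-\mathbb E_Qg=\tfrac12\mathbb E\operatorname{Cov}_X(1_{U_X},g).\tag{A.1}
$$

**Two Testing Bounds** Suppose $p\in\mathcal M$ and $\operatorname{TV}(P,Q)\ge\varepsilon$. On data from $P$, a test as in Definition 2 rejects the models $q$ and $p$ with probabilities that differ by at least $0.9$. Its two inputs coincide except with probability $nP(s_p\ne s_q)$ or less. Thus

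$$
n(\neg)\ge0.9\,/\,P(s_p\ne s_q).\tag{A.2}
$$

Let $T$ be the set of rankings in which the item of rank 1 has a smaller label than the item of rank 2. The map $t_1$ exchanges $T$ and $T^c$ and changes $q_x$ by a factor $e^{\pm\beta}$. Hence

$$
Q_x(T)Q_x(T^c)\ge e/(1+e)^2\ge3/16 .
$$

Choose $U_x\in\{T,T^c\}$ by independent fair coins. Every resulting tilt has $\operatorname{TV}(P,Q)\ge3/32>\varepsilon$, and the two possible values of $p_x$ average to $q_x$. Given distinct covariates, the responses therefore have the same law under this mixture as under $Q$. So any test of $q$ needs $\binom n2/m!\ge0.9$, which implies

$$
n\ge\sqrt{m!}\ge m^{m/4}.\tag{A.3}
$$

### A.2 Isoperimetry Along an Ordering

We first construct a function with bounded increments whose discrete Laplacian is large near any prescribed $m/8$ rankings.

**Lemma 11 (Potential).** *Let $a_1,\dots,a_N\in S_m$ with $1\le N\le m/8$. Let $R\ge m$ and $\lambda=m^2/(384R)$. There is $f:S_m\to\mathbb R$ such that $|\partial_jf|\le2$ and $\sum_j\partial_jf\ge-2$ everywhere, and*

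$$
\sum_j\partial_jf(x)\ge\lambda-2\qquad\text{whenever }\min_kd(x,a_k)\le3R .
$$

*Proof.* Put $w=192R/m$ and

$$
G=\{g\in[-1,1]^m:\langle g,a_1\rangle=\dots=\langle g,a_N\rangle\},\qquad
f(x)=\max_{g\in G}\Big\{\langle g,x-a_1\rangle-\frac w2\|g\|_2^2\Big\}.
$$

Fix $x$ and let $g$ be the maximizer. If $i_j$ is the item of rank $j$ in $x$, then $z_j:=t_jx-x=\mathbf e_{i_j}-\mathbf e_{i_{j+1}}$, where the $\mathbf e_i$ are the standard basis vectors. As $\|z_j\|_1=2$, we have $|\partial_jf|\le2$. Using the same $g$ at $t_jx$ gives $\partial_jf(x)\ge\langle g,z_j\rangle$. These terms telescope to $g_{i_1}-g_{i_m}\ge-2$.

Now suppose $d(x,a_k)\le3R$. Then

$$
w\|g\|_2^2\overset{(a)}\le\langle g,x-a_1\rangle\overset{(b)}=\langle g,x-a_k\rangle\overset{(c)}\le6R .
$$

Here (a) is the optimality of $g$ on the segment $[0,g]\subseteq G$, (b) uses $g\in G$, and (c) follows from $\|g\|_\infty\le1$ and Theorem B.1. Hence at most $24R/w=m/8$ coordinates satisfy $|g_i|>1/2$.

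Let $F$ be the subspace of vectors that vanish on these coordinates and are orthogonal to $a_2-a_1,\dots,a_N-a_1$. Its codimension is at most $m/4-1$. Let $\Pi$ be the orthogonal projection onto $F$, and put $\xi=\Pi z_j/w$. Since $\|\xi\|_\infty\le\sqrt2/w\le1/2$, both $g+\xi$ and $g-\xi$ lie in $G$. Optimality then gives $\langle\xi,x-a_1-wg\rangle=0$. Using $g+\xi$ at $t_jx$, we obtain

$$
\partial_jf(x)\ge\langle g,z_j\rangle+\langle\xi,z_j\rangle-\frac w2\|\xi\|_2^2=\langle g,z_j\rangle+\frac{\|\Pi z_j\|_2^2}{2w}.
$$

The matrix $\sum_jz_jz_j^{\mathsf T}$ is the Laplacian of a path, with trace $2(m-1)$ and operator norm at most $4$. Therefore

$$
\sum_j\|\Pi z_j\|_2^2\ge2(m-1)-4(m/4-1)\ge m .
$$

Summing over $j$ yields $\sum_j\partial_jf(x)\ge m/(2w)-2=\lambda-2$. ∎

For the rest of this subsection, fix an ordering and a radius $R$ with

$$
m\ge1600,\qquad R\ge m,\qquad\lambda:=\frac{m^2}{384R}\ge1000,\qquad\eta(R)\le\frac1m.\tag{A.4}
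$$

**Wells** Call $y$ *far* from $x$ if $d(x,y)\ge R$. The reversal of $x$ is always far from $x$. Cut the cycle after every ranking that is far from $x$, and call the resulting arcs the *wells* of $x$. Each well consists of a possibly empty arc of rankings that are not far, its *core*, followed by one far ranking. If every $U_x$ is a union of wells of $x$, the tilt changes scores only at far rankings, so

$$
P(s_p\ne s_q)\le\tfrac32\eta(R).\tag{A.5}
$$

**Cells** We compare the wells with a partition that does not depend on $x$. Go once around the cycle from some ranking $a_1$. Given $a_k$, let $a_{k+1}$ be the first later ranking at distance at least $2R$ from $a_k$. Call the resulting rankings $a_1,\dots,a_M$ *anchors*. Every ranking is within $2R$ of the most recent anchor. A core has diameter less than $2R$, so it cannot contain both $a_k$ and $a_{k+1}$ for any $k<M$. Being an arc, it thus contains at most two anchors.

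Let $N=\lfloor m/8\rfloor$. If $M\le N$, select no anchor and let $S_m$ be the only cell. Otherwise, start from a uniformly random anchor and select every $N$-th anchor cyclically until $\lceil M/N\rceil$ are selected. Cutting the cycle before each selected anchor defines the *cells*. In both cases, each cell lies within distance $2R$ of a set of at most $N$ anchors, and each anchor is selected with probability at most $2/N$.

Let $B_x$ consist of the rankings far from $x$ together with all cores of $x$ that contain a selected anchor. On average over the selection, $Q_x(B_x)\le\eta(R)+4/N\le40/m$. We can therefore fix a selection with

$$
\mathbb E\,Q_X(B_X)\le40/m.\tag{A.6}
$$

By construction, every ranking outside $B_x$ belongs to a core that lies in a single cell.

**The Key Inequality** For each cell $A$, let $f_A$ be the potential of Lemma 11 for its anchors. Call $A$ *near* $x$ if it contains a ranking that is not far from $x$. In that case $x$ is within $3R$ of an anchor of $A$. The cells that are not near $x$ have total $Q_x$-mass at most $1/m$.

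For any $\chi:[0,1]\to[0,\infty)$, with all functions evaluated at $X$,

$$
\begin{aligned}
\lambda\,\mathbb E\sum_{A\text{ near }X}\chi(u_A)-2\,\mathbb E\sum_A\chi(u_A)
&\overset{(a)}\le\mathbb E\sum_{A,j}\chi(u_A)\,\partial_jf_A\\
&\overset{(b)}=-\frac12\mathbb E\sum_{A,j}\partial_j(\chi\circ u_A)\,\partial_jf_A\\
&\overset{(c)}\le\mathbb E\sum_{A,j}|\partial_j(\chi\circ u_A)| .
\end{aligned}\tag{A.7}
$$

Steps (a) and (c) use Lemma 11. Step (b) holds because $t_j$ is an involution and $X$ is uniform.

### A.3 Proof of Theorem 4: Lower Bound

If $m<m_0$ or $\Phi<m\log m$, then $\Phi\lesssim m\log m$ and (A.3) suffices. Otherwise, take $R=\Phi/(384000\,\beta)$, so that

$$
\lambda=1000\max\{1,\beta\varepsilon\sqrt m\}.
$$

For $m_0$ large enough, we have $\beta R\ge4m$. Consequently $\eta(R)\le e^{-\beta R/4}\le e^{-m}$, and (A.4) holds.

Let $Y,Y'$ be conditionally independent draws from $Q_X$. The probability that they fall in different cells is

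$$
\gamma=\mathbb E\sum_Au_A(1-u_A)=1-\mathbb E\sum_Au_A^2 .
$$

Apply (A.7) with $\chi(u)=3u^2-2u^3$. Since $u^2\le\chi(u)\le9u/8$, the left-hand side is at least $\lambda(1-\gamma-1/m)-9/4$.

For the right-hand side, write $u=u_A$. Lemma 10(d) and the Cauchy–Schwarz inequality give $\sum_j|\partial_ju|\le\beta\sqrt m$. As $\chi'(u)=6u(1-u)$ and $|\chi''|\le6$, Taylor's formula and Lemma 10(d) yield

$$
\sum_j|\partial_j(\chi\circ u)|\le6u(1-u)\sum_j|\partial_ju|+3\sum_j(\partial_ju)^2\le12\beta\sqrt m\,u(1-u).
$$

We conclude that

$$
\lambda(1-\gamma-1/m)-9/4\le12\beta\sqrt m\,\gamma .
$$

If $\gamma\le1/2$, the left-hand side is at least $\lambda/4$. Therefore

$$
\gamma\ge\min\Big\{\frac12,\frac{\lambda}{48\beta\sqrt m}\Big\}\ge10\max\{\varepsilon,m^{-1/2}\}.
$$

Two rankings outside $B_x$ that share a well also share a cell. By (A.6), the probability that $Y$ and $Y'$ fall in different wells of $X$ is thus at least $\gamma-80/m\ge8\varepsilon$.

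Put each well of $x$ into $U_x$ independently with probability $1/2$. The mean of $Q_x(U_x)Q_x(U_x^c)$ is then one quarter of the probability, given $X=x$, that $Y$ and $Y'$ fall in different wells. By (A.1), some outcome gives a tilt with $\operatorname{TV}(P,Q)\ge\varepsilon$. Now (A.2) and (A.5) give $n(\neg)\ge0.6\,e^{\beta R/4}$, so $\log n(\neg)\gtrsim\Phi$. ∎

### A.4 Proof of Theorem 4: Upper Bound

One lemma covers all our upper bounds.

**Lemma 12 (Sufficient conditions).** *Consider one or two orderings, which may depend on the covariate. Suppose there are $\Delta>0$ and sets $C_x\subseteq\{y:d(x,y)\le\Delta\}$ such that*

*(i) every step used at $x$ changes $d(x,\cdot)$ by at most $\Delta$;*

*(ii) the steps used at $x$ with both ends in $C_x$ connect $C_x$;*

*(iii) $\mathbb E\,Q_X(C_X^c)\le\varepsilon/9$.*

*Then thresholding the CKSD with the Mallows kernels meets Definition 2 with $\log n\lesssim m\log m+\beta\Delta$.*

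*Proof.* We first show that $\|1_{\{y\}}\|_{\mathcal H_\ell}^2\le m^{2m}$. Encode a ranking by its $\binom m2$ pairwise comparisons. Then $\ell$ is the restriction of a tensor product of two-point kernels, each with diagonal entries $1$ and off-diagonal entries $e^{-\nu}$. For such a factor, a point indicator has squared norm $(1-e^{-2\nu})^{-1}\le1/\nu$, and the constant $1$ has squared norm $2/(1+e^{-\nu})\le e^\nu$. A ranking is determined by the comparisons of its $m-1$ consecutively ranked pairs, so $1_{\{y\}}$ is a product of $m-1$ indicators. Restriction does not increase norms, whence

$$
\|1_{\{y\}}\|_{\mathcal H_\ell}^2\le e\,\nu^{-(m-1)}\le m^{2m}.
$$

Let $p,p'\in\mathcal M$, $h_x=p_x/p'_x\in[1/3,3]$, and $D=D_{p'}(P)$. Then $D$ is the norm of the mean of the feature $\ell(\cdot,X)\otimes\psi_{p'}(X,Y)$, taken with one component for each ordering. Pairing a component of this mean with $1_{\{x\}}\otimes1_{\{y\}}$ and using (1) gives

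$$
\frac{p'_x(\neg y)}{m!}\,|h_x(\neg y)-h_x(y)|\le m^{2m}D .
$$

On $C_x$, we have $p'_x\ge e^{-\beta\Delta}/(2\,m!)$. By (ii), any two points of $C_x$ are joined by fewer than $m!$ steps inside $C_x$. The oscillation of $h_x$ on $C_x$ is therefore at most $\omega:=2m^{5m}e^{\beta\Delta}D$. For independent $Y,Y'\sim P'_x$, Jensen's inequality and $P_x'\le\frac32Q_x$ give

$$
\operatorname{TV}(P_x,P_x')\le\tfrac12\mathbb E|h_x(Y)-h_x(Y')|\le\frac\omega2+\frac92Q_x(C_x^c).
$$

By (iii), $\operatorname{TV}(P,P')\ge\varepsilon$ thus forces $\omega\ge\varepsilon$. Equivalently, $D\ge2\tau$ with $\tau=\varepsilon m^{-5m}e^{-\beta\Delta}/4$. If $p=p'$, then $D=0$.

Reject when $D_{p'}(\hat P_n)\ge\tau$. By (i), the feature has norm at most $\sqrt2(1+3e^{\beta\Delta})\le6e^{\beta\Delta}$. Chebyshev's inequality for its empirical mean bounds both error probabilities by $36e^{2\beta\Delta}/(n\tau^2)$. Since $\varepsilon\ge1/m!$, the claim follows. ∎

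Taking $C_x=S_m$ and $\Delta=\binom m2$ shows that every ordering satisfies

$$
\log n(\neg)\lesssim m\log m+\beta m^2.\tag{A.8}
$$

It remains to construct an ordering with $\log n(\neg)\lesssim m\log m+m^{3/2}/\varepsilon$.

**From Partitions to Orderings** Suppose $S_m$ is partitioned into blocks of Kendall diameter at most $\delta$. Call two blocks adjacent if they contain rankings at distance one. This graph is connected. By Theorem B.2, the blocks can be arranged cyclically so that successive blocks are at graph distance at most three; with fewer than three blocks this is trivial. Listing the blocks one after another gives an ordering in which every block is an arc and every step has Kendall length at most $4\delta+3$.

**The Partition** Let $\rho=18m/(\beta\varepsilon)$, and let $B(y)\subset\mathbb R^m$ be the Euclidean ball of radius $\rho$ about $y$. Draw an i.i.d. sequence of uniform points from a cube containing all these balls. Assign each ranking $y$ to the first point that falls in $B(y)$. Rankings assigned to the same point form a block. By Theorem B.1, the blocks have Kendall diameter at most

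$$
\delta=2\rho\sqrt m=36m^{3/2}/(\beta\varepsilon).
$$

Two rankings $x,y$ share a block if the first point in $B(x)\cup B(y)$ lies in $B(x)\cap B(y)$. Let $v_m$ be the volume of the unit ball in $\mathbb R^m$. The probability that $x$ and $y$ are separated is at most

$$
\frac{2\operatorname{vol}(B(x)\setminus B(y))}{\operatorname{vol}B(x)}\overset{(a)}\le\frac{2v_{m-1}}{v_m}\,\frac{\|x-y\|_2}{\rho}\overset{(b)}\le\frac{\sqrt m\,\|x-y\|_2}{\rho}.
$$

For (a), every line parallel to $x-y$ meets $B(x)\setminus B(y)$ in length at most $\|x-y\|_2$. For (b), log-convexity of the gamma function gives $v_{m-1}/v_m\le\sqrt{(m+1)/(2\pi)}\le\sqrt m/2$.

By Lemma 10(b), a pair $(X,Y)\sim Q$ is separated with probability at most $2m/(\beta\rho)=\varepsilon/9$. Fix a partition for which this bound holds, form the associated ordering, and let $C_x$ be the block of $x$. Lemma 12 with $\Delta=4\delta+3$ completes the proof. ∎

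### A.5 Proof of Corollary 6

The assumptions give $\Phi\ge m\log m$. Apply the construction of Appendix A.3 to the reversed ordering $\neg^{-1}$. The resulting tilt has $\operatorname{TV}(P,Q)\ge\varepsilon$. For $h_x=p_x/q_x$, the difference $h_x(\neg y)-h_x(y)$ has modulus at most $1/2$ and vanishes unless $\neg y$ is far from $x$. By (1), $\|\mathbb E_{Y\sim P_x}\psi_q(x,Y)\|\le\eta(R)/2$ for every $x$. Positive definiteness gives $\|K(x,x')\|_{\mathrm{op}}\le1$, so $D_q(P)\le\eta(R)/2\le e^{-c\Phi}$. ∎

### A.6 Proof of Theorem 7

Take $R=m^2/384000$, so that $\lambda=1000$. For $m_0$ large enough, (A.4) holds and $\eta(R)\le e^{-\beta R/4}$.

With $\chi(u)=u$, the left-hand side of (A.7) is at least $900$. Since $2\sinh\beta\le3$, Lemma 10(c) provides an index $j$ with

$$
\mathbb E\sum_A|\operatorname{Cov}_X(1_A,I_j)|\ge300/m .
$$

For each $x$, these covariances sum to zero over the cells. If $V_x$ is the union of the cells with positive covariance, it follows that $\mathbb E\operatorname{Cov}_X(1_{V_X},I_j)\ge150/m$.

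Let $U_x$ be the union of the wells of $x$ whose core is contained in $V_x$. The sets $U_x$ and $V_x$ agree outside $B_x$, so (A.6) gives $\mathbb E\operatorname{Cov}_X(1_{U_X},I_j)\ge110/m$. By (A.1), the tilt raises the mean of $I_j$ by at least $55/m$. The bound on the scores is (A.5). ∎

### A.7 Proof of Proposition 8

In view of (A.3) and (A.8), it suffices to show that $n(\neg_{\mathrm{SJT}})\ge0.6\cdot2^{-m}e^{c\beta m^2}$ for $m\ge m_0$.

For each reading, we find sets $U_x$ with two properties:

- $Q_X(U_X)Q_X(U_X^c)\ge3/16$ with probability at least $3/4$;
- the tilt changes the score at $(x,y)$ only if $d(x,y)\ge m^2/600$.

Then $\operatorname{TV}(P,Q)\ge9/128>\varepsilon$ by (A.1), and the claim follows from (A.2) and Lemma 10(a).

**Rank Vectors** By induction, the first half of the SJT list consists of the words in which $1$ precedes $2$. This half is the set $T$ of Appendix A.1. Tilting by $T$ therefore changes scores at only two rankings, the last of each half.

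For fixed $y$, the distance $d(X,y)$ has mean $m(m-1)/4$ and variance $O(m^3)$. By Chebyshev's inequality, with probability at least $3/4$ both rankings are at distance at least $m^2/8$ from $X$. Put $U_x=T$ for such $x$ and $U_x=\varnothing$ otherwise. As $Y$ is uniform under $Q$, (A.1) also gives $P(Y\in T)\ge1/2+9/128>0.57$.

**Lists of Items** Let $k=\lfloor m/2\rfloor+2$. When the subword on the letters $1,\dots,m-1$ changes, the letter $m$ is at an end of the word. By induction, the relative order of the items $1,\dots,k$ changes only in steps from rankings where these items hold consecutive ranks. This includes the step that closes the cycle.

By Chebyshev's inequality for hypergeometric counts, with probability at least $3/4$ the covariate places at least $m/32$ of these items in its top $m/8$ ranks and at least $m/32$ in its bottom $m/8$ ranks. To give all $k$ items consecutive ranks, every item in one of these two groups must move by at least $m/8-3$. By Theorem B.1, all such rankings are at distance at least $m^2/600$ from the covariate.

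By the pigeonhole principle, two of the items $1,\dots,k$ have adjacent ranks $j,j+1$ in $x$. Put $U_x=\{y:I_j(x,y)=1\}$ for the covariates just described and $U_x=\varnothing$ otherwise. For the former, Lemma 10(c) gives $Q_x(U_x)Q_x(U_x^c)\ge3/16$. ∎

### A.8 Proof of Proposition 9

The lower bounds are (A.3). For the upper bounds, define $R$ by $\eta(R)=\varepsilon/9$, so that $R\ge2$ and $\beta R\lesssim m\log m$.

(i) At covariate $x$, list the Kendall spheres about $x$ with the even radii in increasing order, followed by the odd radii in decreasing order. Each step changes $d(x,\cdot)$ by at most two, and each ball about $x$ is an arc. Apply Lemma 12 with $C_x=\{y:d(x,y)\le R\}$ and $\Delta=R$.

(ii) Let $k$ be the least integer with $k!\ge m-1$, so that $k<m$ and $k^2\lesssim m$. Put two rankings in the same block if they assign each of the ranks $k+1,\dots,m$ to the same item. A block has $k!$ elements and diameter at most $k^2$. It is adjacent to exactly $m-1$ blocks: $k$ through $t_k$, and one through each $t_j$ with $j>k$.

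Let $\neg_1$ be the ordering associated with this partition in Appendix A.4. For $\neg_2$, take an Eulerian circuit that traverses every edge of the block graph once in each direction. It visits each block $m-1$ times. Split each block into $m-1$ nonempty parts, and list one part at each visit. Any two adjacent blocks are then joined by a step of $\neg_2$. In both orderings, all steps have Kendall length at most $4k^2+3$.

Let $C_x$ be the union of the blocks that meet the Kendall ball of radius $R$ about $x$. This ball is connected under the $t_j$, so these blocks form a connected subgraph of the block graph. The steps of $\neg_1$ connect each block, and those of $\neg_2$ join adjacent blocks. Lemma 12 applies with $\Delta=R+4k^2+3$. ∎

## B EXTERNAL RESULTS

The proofs invoke the following two classical theorems.

**Theorem B.1 (Diaconis and Graham, 1977).** *For all $x,y\in S_m$, it holds that $d(x,y)\le\|x-y\|_1\le2d(x,y)$.*

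**Theorem B.2 (Sekanina, 1960; Karaganis, 1968).** *The vertices of a finite connected graph with at least three vertices can be arranged in a cycle so that successive vertices are at graph distance at most three.*
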